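\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{deft}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Lattice duality for R\'enyi flatness factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Poisson summation, the $L^\infty$ flatness factor of a lattice determines that of its dual. We ask what remains of this relation for the R\'enyi flatness factor of order $\alpha$, which at $\alpha=1$ is the KL flatness factor of Luzzi, Ling and Bloch. For every real $\alpha\geq 2$ we prove a transference inequality with optimal constant, valid for all lattices in all dimensions. It is an identity at orders $2$ and $3$, and changes direction at order $3$. Among sequences of unit-volume lattices with minimum distance $\Omega(\sqrt n)$, we show that secrecy-goodness of order $\alpha\in[1,\infty]$ always passes to the duals if and only if $\alpha\in\{2,3,\infty\}$. We find the exact worst-case threshold of the duals, for the flatness factor when $2\leq\alpha\leq3$ and for the entropy lost in the modulo operation when $3\leq\alpha<\infty$. For $1\leq\alpha<2$ we obtain only a lower bound on the latter threshold. Finally, for each volume-to-noise ratio above $4\pi$ we construct $L^\infty$ secrecy-good lattices whose $L^1$ flatness factor tends to its maximum. The Cauchy-Schwarz threshold is therefore optimal for this class.
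\end{abstract}

\section{Introduction}

The flatness factor measures how far Gaussian noise, reduced modulo a lattice, is from being uniform. It controls the leakage of lattice wiretap codes \cite{LLBS} and of lattice schemes for key generation \cite{LLB}. In its original $L^\infty$ form it can vanish for volume-to-noise ratios (VNRs) up to $2\pi$. Luzzi, Ling and Bloch \cite{LLB} showed that the threshold rises to $2\pi e$ under $L^1$ distance or Kullback-Leibler (KL) divergence; see also \cite{DDRT}. In each case, lattice sequences that reach the threshold are called secrecy-good.

The change of metric has a side effect. The $L^\infty$ flatness factor is a theta series, so Poisson summation converts it into the flatness factor of the dual lattice. As a result, $L^\infty$ secrecy-goodness passes to the duals as long as the lattices have no short vectors. The new flatness factors come with no such formula. \emph{For which measures of flatness does secrecy-goodness pass to the dual lattice, and how much is lost for the others?}

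We study this question for the R\'enyi divergences of order $\alpha\in[1,\infty]$, which join the KL flatness factor to the $L^\infty$ one. The threshold of order $\alpha$ is $\gamma_\alpha=2\pi\alpha^{1/(\alpha-1)}$. Along with the flatness factor $F_\alpha$ we consider the \emph{folding loss} $E_\alpha$, the R\'enyi entropy that the noise loses when it is reduced modulo the lattice.

\subsubsection*{A transference inequality}
Let $2\leq\alpha<\infty$, and take a lattice and its dual at VNRs whose product is $8\pi^2\alpha/(\alpha-1)$. Theorem \ref{thm:transference} states that the flatness factor of the lattice is at most the folding loss of the dual if $\alpha\leq3$, and at least that loss if $\alpha\geq3$. The constant is optimal at every such order. The proof rests on an inequality for arbitrary Gaussian mixtures.

\subsubsection*{Duality and secrecy-goodness}
A short vector in a lattice prevents exponential decay of the flatness factor of its dual, so we require minimum distance $\Omega(\sqrt n)$ at unit volume. Under this condition, goodness always passes to the duals exactly when $\alpha\in\{2,3,\infty\}$ (Theorem \ref{thm:classification}). At every other order, the flatness factor of the duals can grow linearly in $n$ at a VNR below $\gamma_\alpha$.

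Theorem \ref{thm:loss} quantifies the failure through an explicit VNR $\gamma_\alpha^*$. This is the exact worst-case threshold of the duals for $F_\alpha$ if $2\leq\alpha\leq3$, and for $E_\alpha$ if $3\leq\alpha<\infty$. For $1\leq\alpha<2$ we prove only that the worst-case threshold for $E_\alpha$ is at least $\gamma_\alpha^*$. Some values are:
\begin{center}
\begin{tabular}{c|cccccc}
$\alpha$ & $1$ & $2$ & $2.5$ & $3$ & $4$ & $\to\infty$\\ \hline
$\gamma_\alpha^*/\gamma_\alpha$ & $8/e^2$ & $1$ & $0.982$ & $1$ & $1.058$ & $\to2$
\end{tabular}
\end{center}

\subsubsection*{The Cauchy-Schwarz bound}
By \cite{MB}, the $L^1$ flatness factor of $L^\infty$ secrecy-good lattices vanishes for VNRs below $4\pi$. Random lattices do better \cite{LLB,DDRT}, and one might expect the same of all lattices in this class. Theorem \ref{thm:CS} shows that $4\pi$ cannot be replaced by any larger number. In particular, $L^\infty$ secrecy-goodness does not imply $L^1$ secrecy-goodness.

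\subsubsection*{Relation to earlier work}
Transference by Gaussian sums goes back to Banaszczyk \cite{Ban}, and \cite{CDLP} relates the $L^\infty$ smoothing parameter to decoding in the dual lattice. The closest antecedent of our results is due to Su, Yang and Jian \cite{SYJ}, who found exact dualities at R\'enyi orders $2$, $3$ and $\infty$ for binary CSS codes. The corresponding replica numbers were already known to be special for spin glasses \cite{MNN}. The equality cases of Theorem \ref{thm:transference} are the lattice analogues of those dualities. To our knowledge, the inequalities at the remaining orders and the converse in Theorem \ref{thm:classification} are new. Renes \cite{Renes} showed that the performance of a code determines that of its dual on a dual channel, which is in general quantum; here both lattices face classical Gaussian noise. R\'enyi smoothing of linear codes is studied in \cite{PB1,PB2,YL}.

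\subsubsection*{Organization}
Section \ref{sec:prelim} introduces the R\'enyi flatness factors. Section \ref{sec:transference} proves the transference inequality, and Section \ref{sec:goodness} treats secrecy-goodness. Section \ref{sec:conclusion} lists what remains open. The Appendices contain a hashing lemma, the lattice construction and a one-dimensional estimate.

\section{Preliminaries on R\'enyi flatness factors}\label{sec:prelim}

\paragraph*{Notation}
Logarithms are natural and lattices have full rank. A lattice $\Lambda\subset\R^n$ has dual $\Lambda^*$, volume $V(\Lambda)$, minimum distance $\lambda_1(\Lambda)$, Voronoi region $\mathcal V(\Lambda)$ and fundamental region $\mathcal R(\Lambda)$. Sequences of lattices are indexed by the dimension $n$, which we omit.

Let $\N\sim\mathcal N(0,\sigma^2I_n)$ have density $f_\sigma$. The density of $\N\bmod\Lambda$ is $f_{\sigma,\Lambda}(x)=\sum_{\lambda\in\Lambda}f_\sigma(x+\lambda)$, and
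\begin{equation}\label{eq:fourier}
V(\Lambda)f_{\sigma,\Lambda}(x)=\sum_{\xi\in\Lambda^*}e^{-2\pi^2\sigma^2\|\xi\|^2}e^{2\pi i\ip{\xi}{x}}.
\end{equation}
The flatness factors $\epsilon_\Lambda(\sigma)$ and $\epsilon^1_\Lambda(\sigma)$ are the $L^\infty$ and $L^1$ norms of $V(\Lambda)f_{\sigma,\Lambda}-1$ under the uniform distribution on $\mathcal R(\Lambda)$. The second is at most $2$ and is nonincreasing in $\sigma$ \cite[Lemma 2]{LLB}. The decoding error probability is $\mathbb P\{\N\notin\mathcal V(\Lambda)\}$.

The R\'enyi entropy of $\N\bmod\Lambda$ is
\[
H_\alpha(\Lambda,\sigma)=\frac1{1-\alpha}\log\int_{\mathcal R(\Lambda)}f_{\sigma,\Lambda}(x)^\alpha dx,
\]
with the usual limits at $\alpha=1,\infty$. That of $\N$ is $\frac n2\log(\gamma_\alpha\sigma^2)$, where $\gamma_\alpha=2\pi\alpha^{1/(\alpha-1)}$, $\gamma_1=2\pi e$ and $\gamma_\infty=2\pi$.

\begin{deft}
Given a VNR $\gamma>0$, let $\sigma^2=V(\Lambda)^{2/n}/\gamma$. The \emph{flatness factor} and the \emph{folding loss} of order $\alpha\in[1,\infty]$ are
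\begin{align*}
F_\alpha(\Lambda,\gamma)&=\log V(\Lambda)-H_\alpha(\Lambda,\sigma),\\
E_\alpha(\Lambda,\gamma)&=\tfrac n2\log(\gamma_\alpha\sigma^2)-H_\alpha(\Lambda,\sigma).
\end{align*}
\end{deft}

Both are nonnegative and invariant under scaling of $\Lambda$, and
\begin{equation}\label{eq:FE}
F_\alpha(\Lambda,\gamma)-E_\alpha(\Lambda,\gamma)=\frac n2\log\frac{\gamma}{\gamma_\alpha}.
\end{equation}
The quantity $F_\alpha$ is the R\'enyi divergence of $\N\bmod\Lambda$ from the uniform distribution. It is continuous on $[1,\infty)\times(0,\infty)$ and nondecreasing in $\alpha$ and in $\gamma$. At the endpoints, $F_1$ is the KL flatness factor and $F_\infty=\log(1+\epsilon_\Lambda(\sigma))$. The loss $E_1$ is the conditional entropy of $\N$ given $\N\bmod\Lambda$. From (\ref{eq:fourier}),
\begin{equation}\label{eq:2inf}
F_\infty(\Lambda,\gamma)=F_2(\Lambda,2\gamma).
\end{equation}
For nested lattices $\Lambda'\subset\Lambda$, we have
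\begin{equation}\label{eq:nested}
0\leq H_\alpha(\Lambda',\sigma)-H_\alpha(\Lambda,\sigma)\leq\log[\Lambda:\Lambda'],
\end{equation}
because $\sum b_i^\alpha\leq(\sum b_i)^\alpha\leq k^{\alpha-1}\sum b_i^\alpha$ for $b_1,\dots,b_k\geq0$.

\begin{deft}
A sequence of lattices is \emph{secrecy-good of order $\alpha$}, or \emph{$\alpha$-good}, if $F_\alpha(\Lambda,\gamma)=e^{-\Omega(n)}$ for each fixed $\gamma<\gamma_\alpha$. It is \emph{separated} if $\lambda_1(\Lambda)/V(\Lambda)^{1/n}=\Omega(\sqrt n)$.
\end{deft}

By (\ref{eq:FE}), no larger threshold is possible. Goodness of order $\infty$ is $L^\infty$ secrecy-goodness as defined in \cite{LLB}, and by (\ref{eq:2inf}) it coincides with goodness of order $2$. A $1$-good sequence is KL and $L^1$ secrecy-good in the sense of \cite{LLB}.

\begin{lem}\label{lem:criterion}
(a) The duals of an $\alpha$-good sequence are separated. If $1<\alpha<\infty$, the sequence also satisfies $F_\alpha(\Lambda,\gamma_\alpha)=o(n)$.

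(b) Let $1<\alpha<\infty$. If $F_\alpha(\Lambda,\gamma')=o(n)$ and the duals are separated, then $F_\alpha(\Lambda,\gamma)=e^{-\Omega(n)}$ for each fixed $\gamma<\gamma'$.
\end{lem}
\begin{IEEEproof}
Assume $V(\Lambda)=1$, so that $\sigma^2=1/\gamma$.

(a) By (\ref{eq:fourier}) and Pinsker's inequality,
\[
e^{-2\pi^2\lambda_1(\Lambda^*)^2}\leq\epsilon^1_\Lambda(1)\leq\sqrt{2F_\alpha(\Lambda,1)}=e^{-\Omega(n)}.
\]
Next, $f_{\sigma'}\leq(\sigma/\sigma')^nf_\sigma$ when $\sigma'<\sigma$. Hence, for $\gamma<\gamma_\alpha$,
\[
F_\alpha(\Lambda,\gamma_\alpha)\leq F_\alpha(\Lambda,\gamma)+\frac{\alpha n}{2(\alpha-1)}\log\frac{\gamma_\alpha}{\gamma}.
\]
Divide by $n$, let $n\to\infty$, and then let $\gamma\to\gamma_\alpha$.

(b) Let $U$ convolve a function on $\R^n/\Lambda$ with a Gaussian of variance $t=1/\gamma-1/\gamma'$ and subtract its mean. The norm of $U$ is $e^{-2\pi^2t\lambda_1(\Lambda^*)^2}=e^{-\Omega(n)}$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$. By the Riesz-Thorin theorem it is $e^{-\Omega(n)}$ on $L^\alpha$. The folded density at VNR $\gamma'$ has $L^\alpha$ norm $e^{o(n)}$, and $U$ maps it to $f_{\sigma,\Lambda}-1$. Thus $\|f_{\sigma,\Lambda}\|_\alpha\leq1+e^{-\Omega(n)}$.
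\end{IEEEproof}

In particular, only separated sequences can have good duals.

\section{A transference inequality}\label{sec:transference}

Define
\begin{equation}\label{eq:c}
c_\alpha=\begin{cases}32\pi^2/\alpha,&1\leq\alpha\leq2,\\ 8\pi^2\alpha/(\alpha-1),&2\leq\alpha<\infty.\end{cases}
\end{equation}
Our first main result concerns the second range.

\begin{theorem}\label{thm:transference}
Let $2\leq\alpha<\infty$ and $\gamma\gamma^*=c_\alpha$. Every lattice $\Lambda$ satisfies
\begin{align}
F_\alpha(\Lambda,\gamma)&\leq E_\alpha(\Lambda^*,\gamma^*)\quad\text{if }\alpha\leq3,\label{eq:T1}\\
F_\alpha(\Lambda,\gamma)&\geq E_\alpha(\Lambda^*,\gamma^*)\quad\text{if }\alpha\geq3.\label{eq:T2}
\end{align}
The constant $c_\alpha$ cannot be increased in (\ref{eq:T1}) or decreased in (\ref{eq:T2}).
\end{theorem}

We prove the inequalities here, and the optimality of the constant in Section \ref{sec:proofs}.

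\begin{rem}
Integer orders $k$ explain the role of $2$ and $3$. Both $e^{(k-1)F_k(\Lambda,\gamma)}$ and $e^{(k-1)E_k(\Lambda^*,\gamma^*)}$ are Gaussian sums over $k$-tuples of points of $\Lambda^*$, taken up to translation. In the first the points interact along a cycle, and in the second along the complete graph. Averaging the cycle over all orderings gives a multiple of the complete graph, so (\ref{eq:T2}) follows from Jensen's inequality. For $k\leq3$ there is nothing to average. Real orders need a different argument.
\end{rem}

\subsection{Reduction to Gaussian mixtures}

Let $\mu$ be the standard Gaussian measure on $\R^n$. The density of $\mathcal N(sw,I_n)$ with respect to $\mu$ is
\[
k_s(z,w)=e^{s\ip{z}{w}-s^2\|w\|^2/2}.
\]
Let $S\subset\R^n$ be a finite set with positive weights $\nu(w)$. Define $T:L^2(\nu)\to L^2(\mu)$ and $G=T^*T$ by
\begin{align*}
Tu(z)&=\sum_{w\in S}k_1(z,w)u(w)\nu(w),\\
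Gu(w)&=\sum_{w'\in S}e^{\ip{w}{w'}}u(w')\nu(w').
\end{align*}
For $r\geq1$, set
\begin{align*}
A_r(\nu)&=\ip{1}{G^{r-1}1}_{L^2(\nu)},\\
B_r(\nu)&=\int\Big(\sum_{w\in S}\nu(w)k_{\sqrt{2/r}}(z,w)\Big)^r d\mu(z).
\end{align*}

\begin{prop}\label{prop:mixture}
For all such $S$ and $\nu$, we have $A_r(\nu)\leq B_r(\nu)$ if $1\leq r\leq2$, and $A_r(\nu)\geq B_r(\nu)$ if $r\geq2$.
\end{prop}

\begin{IEEEproof}[Proof of (\ref{eq:T1}) and (\ref{eq:T2}) from Proposition \ref{prop:mixture}]
Put $r=\alpha-1$, $\sigma^2=V(\Lambda)^{2/n}/\gamma$, $L=2\pi\sigma\Lambda^*$ and $\nu(w)=e^{-\|w\|^2}$ for $w\in L$. Let $\nu_S$ be the restriction of $\nu$ to a finite set $S\subset L$, and let $S$ increase to $L$.

Let $C$ be the operator on $\ell^2(L)$ with kernel $e^{-\|w-w'\|^2/2}$. By (\ref{eq:fourier}), the Fourier transform turns $C$ into multiplication by $V(\Lambda)f_{\sigma,\Lambda}$. So $C$ is bounded and positive semidefinite, and
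\[
e^{rF_\alpha(\Lambda,\gamma)}=\ip{\delta_0}{C^\alpha\delta_0}=\ip{\sqrt\nu}{C^{r-1}\sqrt\nu}.
\]
The isometry $u\mapsto u\sqrt\nu$ carries the operator $G$ of $\nu_S$ to the compression $C_S$ of $C$ to $\ell^2(S)$. The $C_S$ are uniformly bounded and converge strongly to $C$, so the same holds for their positive powers. Therefore $A_r(\nu_S)\to e^{rF_\alpha(\Lambda,\gamma)}$.

The lattice $L$ has VNR $\gamma^*$ at variance $\tau^2=4\pi^2/(\gamma\gamma^*)=r/(2\alpha)$. Unfolding the integral over $\mathcal R(L)$ gives
\[
e^{rE_\alpha(\Lambda^*,\gamma^*)}=\frac{\int_{\R^n}f_\tau f_{\tau,L}^r}{\int_{\R^n}f_\tau^\alpha}
=\E\Big[\Big(\frac{f_{\tau,L}(\mathsf Y)}{f_\tau(\mathsf Y)}\Big)^r\Big],
\]
where $\mathsf Y=\tau\mathsf Z/\sqrt\alpha$ and $\mathsf Z\sim\mu$. Since $1/(\tau\sqrt\alpha)=\sqrt{2/r}$ and $1/(2\tau^2)=1+1/r$, the last ratio equals $\sum_{w\in L}\nu(w)k_{\sqrt{2/r}}(\mathsf Z,w)$. By monotone convergence, $B_r(\nu_S)\to e^{rE_\alpha(\Lambda^*,\gamma^*)}$.
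\end{IEEEproof}

At $r=1$ both sides of Proposition \ref{prop:mixture} equal the total mass of $\nu$. For $r>1$ we will place a variational quantity between $\log A_r$ and $\log B_r$.

\subsection{Monotonicity in the order}

Below, $P$ is a positive probability vector on $S$ and $\eta$ is a positive weight vector. We write $\D(P\|\eta)=\sum_wP(w)\log(P(w)/\eta(w))$, whether or not $\eta$ is normalized. For $r>1$, let
\begin{equation}\label{eq:Delta}
\Delta_r(P)=\frac1{r-1}\min_\eta\big[\log B_r(\eta)+r\D(P\|\eta)\big].
\end{equation}
The bracket is unchanged when $\eta$ is rescaled, so we may take $\eta$ in the probability simplex. There $B_r(\eta)\geq1$ by Jensen's inequality, while $\D(P\|\eta)\to\infty$ at the boundary. The minimum is therefore attained, and minimizers stay in a compact set when $r$ does. In particular, $\Delta_r(P)$ is continuous in $r$.

With $s=\sqrt{2/r}$ and $\Phi(z)=\sum_w\eta(w)k_s(z,w)$, define a probability measure on $S\times\R^n$ by
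\begin{equation}\label{eq:Q}
Q_{r,\eta}(w,dz)=\frac{\eta(w)k_s(z,w)\Phi(z)^{r-1}}{B_r(\eta)}\,\mu(dz).
\end{equation}
By H\"older's inequality, the bracket in (\ref{eq:Delta}) is convex in $\log\eta$. Differentiating it shows that $\eta$ is a minimizer if and only if $P$ is the first marginal of $Q_{r,\eta}$. Consequently,
\begin{equation}\label{eq:legendre}
\log B_r(\nu)=\max_P\big[(r-1)\Delta_r(P)-r\D(P\|\nu)\big].
\end{equation}
Indeed, the choice $\eta=\nu$ in (\ref{eq:Delta}) bounds the bracket in (\ref{eq:legendre}) by $\log B_r(\nu)$, with equality when $P$ is the first marginal of $Q_{r,\nu}$.

The next lemma follows Gross's method of differentiating in the exponent. It uses his logarithmic Sobolev inequality \cite{Gross}: if a probability measure $Q$ has a smooth positive density $\phi$ with respect to a translate of $\mu$, then $\E_Q\log\phi\leq\frac12\E_Q\|\nabla\log\phi\|^2$.

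\begin{lem}\label{lem:monotone}
For each $P$, the function $r\mapsto\Delta_r(P)$ is nonincreasing on $(1,\infty)$.
\end{lem}
\begin{IEEEproof}
Fix $r_0>1$ and a minimizer $\eta$ at $r_0$. Let $\psi(r)=\log B_r(\eta)$ and
\[
d(r)=\frac{\psi(r)+r\D(P\|\eta)}{r-1}.
\]
Then $\Delta_r(P)\leq d(r)$, with equality at $r_0$. A continuous function whose upper right derivative is nowhere positive is nonincreasing, so it suffices to prove $d'(r_0)\leq0$. From now on $r=r_0$, and expectations are under $Q_{r,\eta}$.

We have $s\,\partial_s\Phi=\ip{z}{\nabla\Phi}-\sum_i\partial_{z_i}^2\Phi$. Gaussian integration by parts gives
\[
s\,\partial_s\int\Phi^rd\mu=r(r-1)\int\Phi^r\|\nabla\log\Phi\|^2d\mu.
\]
As $ds/dr=-s/(2r)$, it follows that
\[
\psi'(r)=\E\log\Phi-\tfrac{r-1}2\,\E\|\nabla\log\Phi\|^2.
\]
Since the first marginal is $P$, the conditional law of $z$ given $w$ has density
\[
\phi_w(z)=\frac{\eta(w)}{P(w)}\,e^{-\psi(r)}\Phi(z)^{r-1}
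\]
with respect to $\mathcal N(sw,I_n)$. Hence
\begin{align*}
(r-1)^2d'(r)&=(r-1)\psi'(r)-\psi(r)-\D(P\|\eta)\\
&=\E\log\phi_w(z)-\tfrac12\E\|\nabla\log\phi_w(z)\|^2.
\end{align*}
This is at most $0$ by the logarithmic Sobolev inequality, applied for each $w$.
\end{IEEEproof}

\subsection{Fractional powers of the Gram operator}

Replacing $\Delta_r$ by $\Delta_2$ in (\ref{eq:legendre}), we define
\[
\beta_r(\nu)=\sup_P\big[(r-1)\Delta_2(P)-r\D(P\|\nu)\big].
\]
By Lemma \ref{lem:monotone}, $\beta_r\leq\log B_r$ for $1<r\leq2$, and $\beta_r\geq\log B_r$ for $r\geq2$. Proposition \ref{prop:mixture} is thus a consequence of the following lemma.

\begin{lem}\label{lem:gram}
We have $\log A_r(\nu)\leq\beta_r(\nu)$ if $1<r\leq2$, and $\log A_r(\nu)\geq\beta_r(\nu)$ if $r\geq2$.
\end{lem}

The upper bound adapts the variational argument of Donsker and Varadhan \cite{DV}. For integer $r$, the lower bound is the familiar entropy bound for counting paths \cite{KR}. To reach real $r$ we use Schur's test: if an operator $K$ has a positive symmetric kernel and $v>0$, then
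\begin{equation}\label{eq:schur}
\ip{\phi}{K\phi}\leq\int\frac{Kv}{v}\,\phi^2.
\end{equation}
This follows by integrating $2\phi(x)\phi(y)\leq\phi(x)^2\frac{v(y)}{v(x)}+\phi(y)^2\frac{v(x)}{v(y)}$ against the kernel.

\begin{IEEEproof}[Proof of Lemma \ref{lem:gram}]
Given $P$, let $\eta$ be a minimizer in (\ref{eq:Delta}) for order $2$, scaled so that $B_2(\eta)=1$, and put $u=\eta/\nu$. Then
\begin{equation}\label{eq:Q2}
Q_{2,\eta}(w,dz)=\nu(w)u(w)k_1(z,w)Tu(z)\mu(dz)
\end{equation}
has marginals $P=(u\,Gu)\nu$ and $(Tu)^2\mu$. Writing $\E$ for expectation under this measure, we have $\Delta_2(P)=2\E\log Gu$ and $\D(P\|\nu)=\E\log(u\,Gu)$. Therefore
\begin{equation}\label{eq:ell}
2\ell:=\E\log\frac{Gu}{u}=\Delta_2(P)-\D(P\|\nu).
\end{equation}

\emph{The case $1<r\leq2$.}
Let $\theta=r-1$. The function $x^\theta$ is operator monotone (the L\"owner-Heinz theorem \cite{Bhatia}). So (\ref{eq:schur}) gives, for every $v>0$ on $S$,
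\[
A_r(\nu)\leq\sum_w\nu(w)\Big(\frac{Gv(w)}{v(w)}\Big)^\theta.
\]
The right side is invariant under scaling of $v$ and tends to infinity with $\max v/\min v$. Let $v$ minimize it, and take $P$ proportional to $\nu\,(Gv/v)^\theta$. The first-order condition says that $\log v$ is a critical point of the convex function
\[
g\mapsto\sum_wP(w)\big[\log (Ge^g)(w)-g(w)\big],
\]
hence a minimizer of it. With $u$ associated to this $P$ as above,
\begin{align*}
\log A_r(\nu)&\leq\theta\,\E\log(Gv/v)-\D(P\|\nu)\\
&\leq\theta\,\E\log(Gu/u)-\D(P\|\nu).
\end{align*}
By (\ref{eq:ell}), the last expression is at most $\beta_r(\nu)$.

\emph{The case $r\geq2$.}
Let $v_1=1$ on $S$, and define $v_2=Tv_1$, $v_3=T^*v_2$, $v_4=Tv_3$, and so on. These functions are positive and live alternately in $L^2(\nu)$ and $L^2(\mu)$. Write $r=j+\theta$ with an integer $j\geq1$ and $\theta\in[1,2]$. Let $K=T^*T$ if $j$ is odd and $K=TT^*$ if $j$ is even. In both cases $K$ is positive semidefinite with a positive kernel, and $Kv_j=v_{j+2}$. Since $(TT^*)^\theta T=TG^\theta$, we also have $A_r(\nu)=\ip{v_j}{K^\theta v_j}$. We claim that
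\begin{equation}\label{eq:frac}
A_r(\nu)\geq\int v_j^{2-\theta}v_{j+2}^\theta,
\end{equation}
where the integral is against $\nu$ or $\mu$ according to the parity of $j$.

For $\theta\in\{1,2\}$ this is an equality. Otherwise let $m=v_{j+2}/v_j$, $t>0$ and $\phi=v_{j+2}/(m+t)$. Completing the square and using (\ref{eq:schur}),
\begin{align*}
\ip{v_j}{K^2(K+t)^{-1}v_j}&\geq2\ip{\phi}{v_{j+2}}-\ip{\phi}{(K+t)\phi}\\
&\geq\int v_j^2\,\frac{m^2}{m+t}.
\end{align*}
Now $x^\theta$ is a positive multiple of $\int_0^\infty\frac{x^2}{x+t}t^{\theta-2}dt$, so integration in $t$ proves (\ref{eq:frac}).

Fix any $P$, with its associated $u$. Let $y_i=\sqrt{u\,Gu}$ for odd $i$ and $y_i=Tu$ for even $i$, so that $y_i^2$ is the density of the corresponding marginal of (\ref{eq:Q2}). Set $\ell_i=\E\log(v_i/y_i)$. These numbers are finite, because the functions on $\R^n$ are finite positive sums of exponentials. By (\ref{eq:Q2}),
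\[
\frac{Tv}{Tu}=\E\Big[\frac vu\,\Big|\,z\Big],\qquad
\frac{T^*\phi}{Gu}=\E\Big[\frac\phi{Tu}\,\Big|\,w\Big].
\]
Jensen's inequality applied to these two identities gives $\ell_{i+1}\geq\ell_i+\ell$ for odd and even $i$ respectively. Also $2\ell_1=-\D(P\|\nu)$. One more application of Jensen's inequality, in (\ref{eq:frac}), yields
\begin{align*}
\log A_r(\nu)&\geq(2-\theta)\ell_j+\theta\ell_{j+2}\geq2\ell_1+2(r-1)\ell\\
&=(r-1)\Delta_2(P)-r\D(P\|\nu).
\end{align*}
It remains to take the supremum over $P$.
\end{IEEEproof}

\section{Secrecy-goodness of dual lattices}\label{sec:goodness}

\subsection{Statements}

We can now answer the question of the Introduction.

\begin{theorem}\label{thm:classification}
If $\alpha\in\{2,3,\infty\}$, the duals of every separated $\alpha$-good sequence are $\alpha$-good.

For every other $\alpha\geq1$, there are a separated $\alpha$-good sequence and a fixed $\gamma<\gamma_\alpha$ such that $F_\alpha(\Lambda^*,\gamma)=\Omega(n)$. When $\alpha=1$, the $L^1$ flatness factor of these duals at VNR $\gamma$ tends to $2$.
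\end{theorem}

The size of the failure is described by $\gamma_\alpha^*=c_\alpha/\gamma_\alpha$, with $c_\alpha$ as in (\ref{eq:c}).

\begin{theorem}\label{thm:loss}
Let $\mathcal G_\alpha$ be the class of separated $\alpha$-good sequences, and fix $\gamma>0$.
\begin{enumerate}
\item[(a)] Let $2\leq\alpha\leq3$. If $\gamma<\gamma_\alpha^*$, every sequence in $\mathcal G_\alpha$ has $F_\alpha(\Lambda^*,\gamma)=e^{-\Omega(n)}$. If $\gamma>\gamma_\alpha^*$, some sequence in $\mathcal G_\alpha$ has $F_\alpha(\Lambda^*,\gamma)=\Omega(n)$.
\item[(b)] Let $3\leq\alpha<\infty$. If $\gamma>\gamma_\alpha^*$, every sequence in $\mathcal G_\alpha$ has $E_\alpha(\Lambda^*,\gamma)=e^{-\Omega(n)}$. If $\gamma<\gamma_\alpha^*$, some sequence in $\mathcal G_\alpha$ has $E_\alpha(\Lambda^*,\gamma)=\Omega(n)$.
\item[(c)] The last assertion of (b) also holds for $1\leq\alpha<2$. For $\alpha=1$, where $\gamma_1^*=16\pi/e$, the decoding error probability of these duals at VNR $\gamma$ tends to $1$.
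\end{enumerate}
\end{theorem}

The same construction compares different orders. By Pinsker's inequality, the $L^1$ flatness factor of an $\alpha$-good sequence vanishes at all VNRs below $\gamma_\alpha$. This range cannot be enlarged.

\begin{theorem}\label{thm:CS}
For every $1<\alpha<\infty$ and $\gamma>\gamma_\alpha$, there is a separated $\alpha$-good sequence whose $L^1$ flatness factor at VNR $\gamma$ tends to $2$. In particular, for every $\gamma>4\pi$ there is an $L^\infty$ secrecy-good sequence with this property.
\end{theorem}

\subsection{Good lattices near a cubic lattice}

We start from $a\Z^n$, pass to a random sublattice of index about $e^{nR'}$, and then to a random superlattice of index about $e^{nR}$. The operation resembles Kneser's neighbor construction \cite{Kneser}, and duality exchanges the two rates. We will choose rates just large enough to make the lattice good, and find that they are too small for its dual.

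\begin{prop}\label{prop:neighbor}
Let $R,R'>0$ and $a=e^{R-R'}$. There is a separated sequence $\Lambda$ with the following properties, for all $1\leq\alpha<\infty$ and $\gamma>0$.
\begin{enumerate}
\item[(i)] The ratio $F_\alpha(\Lambda,\gamma)/n$ converges to
\[
\max\Big\{0,\ \frac12\log\frac\gamma{\gamma_\alpha},\ F_\alpha(\Z,a^2\gamma)-R\Big\}.
\]
\item[(ii)] If $F_\alpha(\Z,a^2\gamma_\alpha)<R$, the sequence is $\alpha$-good.
\item[(iii)] At VNR $\gamma$, the $L^1$ flatness factor tends to $2$ if $F_1(\Z,a^2\gamma)>R$, and the decoding error probability tends to $1$ if $E_1(\Z,a^2\gamma)>R'$.
\end{enumerate}
Moreover, the duals are separated and satisfy (i)--(iii) with $(R,R',a)$ replaced by $(R',R,1/a)$.
\end{prop}

The proof is in Appendix \ref{app:neighbor}. The proposition reduces our problem to dimension one, where we need the following estimates from Appendix \ref{app:Z}.

\begin{lem}\label{lem:Z}
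Fix $1\leq\alpha<\infty$. As $x\to\infty$,
\begin{align*}
F_\alpha(\Z,1/x)&=\exp(-4\pi^2x+o(x)),\\
E_\alpha(\Z,x)&\geq\exp(-4\pi^2x/c_\alpha+o(x)),
\end{align*}
and the second relation holds with equality if $\alpha>1$.
\end{lem}

\begin{lem}\label{lem:sign}
We have $\gamma_\alpha^*=\gamma_\alpha$ for $\alpha\in\{2,3\}$, $\gamma_\alpha^*<\gamma_\alpha$ for $2<\alpha<3$, and $\gamma_\alpha^*>\gamma_\alpha$ for all other finite $\alpha\geq1$.
\end{lem}
\begin{IEEEproof}
For $1<\alpha\leq2$ and $t=\frac12\log\alpha$, we have $\log(\gamma_\alpha/\gamma_\alpha^*)=2t\coth t-\log8$. This is strictly increasing in $t$ and vanishes at $\alpha=2$. At $\alpha=1$ the value is $2-\log8<0$. For $\alpha\geq2$,
\[
(\alpha-1)\log\frac{\gamma_\alpha}{\gamma_\alpha^*}=(\alpha-1)\log\frac{\alpha-1}2+(3-\alpha)\log\alpha.
\]
The right side vanishes at $2$ and $3$. It is strictly concave, since its second derivative is $(3-2\alpha)/(\alpha^2(\alpha-1))$.
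\end{IEEEproof}

\subsection{Proofs of the theorems}\label{sec:proofs}

\begin{IEEEproof}[Optimality in Theorem \ref{thm:transference}]
Take $\Lambda=\Z$, $\gamma=1/x$ and $\gamma^*=cx$ with $x$ large. By Lemma \ref{lem:Z}, (\ref{eq:T1}) fails if $c>c_\alpha$, and (\ref{eq:T2}) fails if $c<c_\alpha$.
\end{IEEEproof}

When we apply Proposition \ref{prop:neighbor}, we choose $a$ and one of the rates, and $R-R'=\log a$ determines the other. By (\ref{eq:FE}),
\begin{equation}\label{eq:rates}
R>F_\alpha(\Z,a^2\gamma_\alpha)\iff R'>E_\alpha(\Z,a^2\gamma_\alpha).
\end{equation}
Under this condition both rates are positive, and the sequence belongs to $\mathcal G_\alpha$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:loss}]
(a) For a sequence in $\mathcal G_\alpha$, apply (\ref{eq:T1}) to $\Lambda^*$, followed by (\ref{eq:FE}) and Lemma \ref{lem:criterion}(a):
\[
F_\alpha(\Lambda^*,\gamma_\alpha^*)\leq E_\alpha(\Lambda,\gamma_\alpha)=F_\alpha(\Lambda,\gamma_\alpha)=o(n).
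\]
As $\Lambda$ is separated, Lemma \ref{lem:criterion}(b) gives the first assertion.

If $\gamma>\gamma_\alpha^*$, then $1/\gamma<\gamma_\alpha/c_\alpha$. By Lemma \ref{lem:Z}, for large $a$ we can choose $R'$ with
\[
E_\alpha(\Z,a^2\gamma_\alpha)<R'<F_\alpha(\Z,\gamma/a^2).
\]
The first inequality is (\ref{eq:rates}). The second gives $F_\alpha(\Lambda^*,\gamma)=\Omega(n)$ by Proposition \ref{prop:neighbor}(i) for the duals.

(b), (c) If $\alpha\geq3$ and $\gamma>\gamma_\alpha^*$, then $c_\alpha/\gamma<\gamma_\alpha$. So (\ref{eq:T2}) gives $E_\alpha(\Lambda^*,\gamma)\leq F_\alpha(\Lambda,c_\alpha/\gamma)=e^{-\Omega(n)}$.

Now let $1\leq\alpha<\infty$ and $\gamma<\gamma_\alpha^*$, so that $\gamma/c_\alpha<1/\gamma_\alpha$. By Lemma \ref{lem:Z}, for small $a$ we can choose $R$ with
\begin{equation}\label{eq:choice}
F_\alpha(\Z,a^2\gamma_\alpha)<R<E_\alpha(\Z,\gamma/a^2).
\end{equation}
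The resulting sequence is in $\mathcal G_\alpha$. Proposition \ref{prop:neighbor}(i) for the duals, together with (\ref{eq:FE}), gives
\[
\lim_{n\to\infty}\tfrac1nE_\alpha(\Lambda^*,\gamma)\geq E_\alpha(\Z,\gamma/a^2)-R>0.
\]
For $\alpha=1$, the claim on decoding is part (iii) for the duals.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:classification}]
The cases $2\leq\alpha\leq3$ follow from Theorem \ref{thm:loss}(a) and Lemma \ref{lem:sign}. The case $\alpha=\infty$ is the same as $\alpha=2$.

In the remaining cases $\gamma_\alpha<\gamma_\alpha^*$, so (\ref{eq:choice}) can be met with $\gamma=\gamma_\alpha$. By (\ref{eq:FE}), its second inequality then reads $R'<F_\alpha(\Z,\gamma_\alpha/a^2)$. By continuity, $R'<F_\alpha(\Z,\gamma/a^2)$ for some $\gamma<\gamma_\alpha$. Now apply parts (i) and (iii) of Proposition \ref{prop:neighbor} to the duals.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:CS}]
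The first exponent in Lemma \ref{lem:Z} does not depend on the order. Since $\gamma>\gamma_\alpha$, for small $a$ we can choose $R$ with $F_\alpha(\Z,a^2\gamma_\alpha)<R<F_1(\Z,a^2\gamma)$. Apply parts (ii) and (iii) of Proposition \ref{prop:neighbor}. The last assertion is the case $\alpha=2$.
\end{IEEEproof}

\section{Conclusions and perspectives}\label{sec:conclusion}

For separated sequences, secrecy-goodness is preserved by duality at exactly three R\'enyi orders, and the KL flatness factor is not among them. At finite orders $\alpha\geq2$, a one-sided inequality with optimal constant takes the place of Poisson summation.

We have not determined the worst-case loss for $1\leq\alpha<2$. Theorem \ref{thm:loss}(c) would be sharp if (\ref{eq:T2}) held in that range with $\gamma\gamma^*=32\pi^2/\alpha$, and we do not know whether it does. The worst-case thresholds of the duals for $F_\alpha$ when $3<\alpha<\infty$, and for $E_\alpha$ when $2<\alpha<3$, are also left open.

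\appendices

\section{Random intermediate lattices}\label{app:hash}

We need a leftover hash lemma of real order. Bounds of this type appear in \cite{Hayashi} for $\alpha\leq2$ and in \cite{PB2} for integer orders; see also \cite{YL}. A crude version is enough, and we include its proof.

\begin{lem}\label{lem:hash}
For each $1<\alpha<\infty$ there is a constant $C$ with the following property. Let $L\subset\R^n$ be a lattice, $p\geq n$ a prime, $0\leq J\leq n$ an integer and $\sigma>0$. Choose $\Lambda$ uniformly among the lattices with $pL\subset\Lambda\subset L$ and $[L:\Lambda]=p^J$. Then, with probability at least $1-1/p$,
\[
H(\Lambda)\geq\min\{H(L)+J\log p,\ H(pL)\}-C\log p,
\]
where $H(\cdot)=H_\alpha(\cdot,\sigma)$.
\end{lem}
\begin{IEEEproof}
Let $r=\alpha-1$ and $g:\mathbb F_p^n\to[0,\infty)$. For a subspace $U$, let $M(U)=\sum_Xg(X)^\alpha$, where $X$ runs over the cosets of $U$ and $g(X)=\sum_{x\in X}g(x)$. Start from $U_0=\mathbb F_p^n$ and let $U_{j+1}$ be a uniformly random hyperplane of $U_j$. Then $U_J$ is a uniform subspace of codimension $J$.

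Fix $U_j$ and a coset $X$, and put $b=g(X)$ and $m=\sum_{x\in X}g(x)^\alpha$. The cosets of $U_{j+1}$ split $X$ into parts of masses $b_1,\dots,b_p$. Two distinct points fall in the same part with probability at most $1/p$. If $r\leq1$, concavity and subadditivity of $t^r$ give
\[
\E\sum_ib_i^\alpha\leq\sum_{x\in X}g(x)\big(g(x)+b/p\big)^r\leq p^{-r}b^\alpha+m.
\]
If $r>1$, Taylor's formula at $b/p$ gives, with $\kappa=\alpha r/2$,
\[
\sum_ib_i^\alpha\leq p^{-r}b^\alpha+\kappa b^{r-1}\sum_i(b_i-b/p)^2.
\]
The last sum has expectation at most $\sum_{x\in X}g(x)^2\leq b^{1-1/r}m^{1/r}$. By the weighted AM-GM inequality,
\[
\kappa(b^\alpha)^{1-1/r}m^{1/r}\leq p^{-\alpha}b^\alpha+\kappa^rp^{r^2-1}m.
\]
In both cases, summing over $X$ yields
\[
\E M(U_{j+1})\leq(1+1/p)p^{-r}\,\E M(U_j)+p^{c}M(\{0\}),
\]
where $c$ depends only on $\alpha$. Since $J\leq p$, iteration gives
\[
\E M(U_J)\leq e\,p^{-rJ}M(U_0)+e\,p^{c+1}M(\{0\}).
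\]
Identify $L/pL$ with $\mathbb F_p^n$, take $g(x)=f_{\sigma,pL}(y+x)$, and integrate over $y\in\mathcal R(L)$. We obtain
\[
\E\,e^{-rH(\Lambda)}\leq e\,p^{-rJ}e^{-rH(L)}+e\,p^{c+1}e^{-rH(pL)},
\]
and Markov's inequality completes the proof.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:neighbor}}\label{app:neighbor}

Let $n$ be large, let $W=a\Z^n$, and choose primes $p\in[n,2n]$ and $q\in[n^2,2n^2]$. Choose $M$, and then $\Lambda$, uniformly subject to
\begin{align*}
pW&\subset M\subset W,&[W:M]&=p^{\lfloor nR'/\log p\rfloor},\\
M&\subset\Lambda\subset q^{-1}M,&[\Lambda:M]&=q^{\lfloor nR/\log q\rfloor}.
\end{align*}
Then $\log V(\Lambda)=O(\log n)$, so VNR $\gamma$ corresponds to a standard deviation $\sigma_n\to\gamma^{-1/2}$ for both $\Lambda$ and $\Lambda^*$. The dual $M^*$ is uniform among the lattices of its volume between $W^*$ and $p^{-1}W^*$. Given $M$, the same holds for $\Lambda^*$ between $qM^*$ and $M^*$. Note that
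\begin{equation}\label{eq:incl}
q^{-1}M\supset\tfrac pqW,\qquad qM^*\subset\tfrac qpW^*.
\end{equation}

\subsection{Minimum distances}

Let $\mathcal B$ be the centered ball of radius $\delta\sqrt n$. We have
\[
|W\cap\mathcal B|\leq e^{\delta n}\Big(\sum_{k\in\Z}e^{-a^2k^2/\delta}\Big)^n,
\]
and similarly for $W^*$. So we can fix $\delta<1/9$ such that both counts are at most $e^{n\rho}$ with $\rho<\min\{R,R'\}$. For large $n$, neither $pW$ nor $qM^*$ has a nonzero point in $\mathcal B$. The lattices $L=q^{-1}M$ and $L=p^{-1}W^*$ have covering radius at most $1$, so comparison of volumes gives $|L\cap\mathcal B|\leq(9\delta)^n/V(L)$.

A fixed nonzero vector lies in a random subspace with probability at most the reciprocal of its index. Counting the points of $M$ and of $\Lambda\setminus M$ separately, the expected number of nonzero points of $\Lambda$ in $\mathcal B$ is at most
\[
\frac{e^{n\rho}}{[W:M]}+\frac{(9\delta)^n}{V(\Lambda)}\to0.
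\]
Likewise $\E|M^*\cap\mathcal B|\leq e^{n\rho}+(9\delta)^n/V(M^*)$. So the expected number of nonzero points of $\Lambda^*$ in $\mathcal B$ is at most
\[
\frac{e^{n\rho}}{[\Lambda:M]}+\frac{(9\delta)^n}{V(\Lambda^*)}\to0.
\]
Both minimum distances thus exceed $\delta\sqrt n$ with probability tending to $1$.

\subsection{Entropies}

Fix rational $\alpha>1$ and $\sigma>0$. Write $H(\cdot)=H_\alpha(\cdot,\sigma)$ and $h=\frac n2\log(\gamma_\alpha\sigma^2)$. Entropy is additive over coordinates. By Lemma \ref{lem:Z}, (\ref{eq:nested}) and (\ref{eq:incl}), the lattices $pW$ and $qM^*$ therefore have entropy $h-o(n)$, while $L=q^{-1}M$ and $L=p^{-1}W^*$ have entropy $\log V(L)-o(n)$.

Apply Lemma \ref{lem:hash} four times. With probability at least $1-4/n$, the following hold up to deterministic $o(n)$ terms:
\begin{align*}
H(M)&\geq\min\{H(W)+nR',\ h\},\\
H(\Lambda)&\geq\min\{\log V(\Lambda),\ H(M)\},\\
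H(M^*)&\geq\min\{\log V(M^*),\ H(W^*)\},\\
H(\Lambda^*)&\geq\min\{H(M^*)+nR,\ h\}.
\end{align*}
Hence, again up to $o(n)$,
\begin{equation}\label{eq:profile}
\begin{split}
H(\Lambda)&\geq\min\{\log V(\Lambda),\ h,\ H(W)+nR'\},\\
H(\Lambda^*)&\geq\min\{\log V(\Lambda^*),\ h,\ H(W^*)+nR\}.
\end{split}
\end{equation}
By (\ref{eq:nested}), the reverse inequalities hold up to $O(\log n)$ for every realization, and for all $\alpha\geq1$ and $\sigma>0$.

Enumerate the rational pairs $(\alpha,\sigma)$. For each large $n$, select a realization that satisfies the distance bounds and satisfies (\ref{eq:profile}) for the first $\lfloor\sqrt n\rfloor$ pairs. One exists by the union bound. Since
\[
H(W)+nR'=n\big(R-F_\alpha(\Z,a^2/\sigma^2)\big),
\]
the reverse inequalities give the lower bound in (i). For the upper bound at any $(\alpha,\gamma)$, use monotonicity to pass to a rational pair with $\alpha'>\alpha$ and $\sigma'<\gamma^{-1/2}$. Apply (\ref{eq:profile}) there, and let $(\alpha',\sigma')\to(\alpha,\gamma^{-1/2})$. This proves (i).

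For (ii), let $\gamma<\gamma'<\gamma_\alpha$. Choose $\alpha'>\alpha$ so close to $\alpha$ that $\gamma'<\gamma_{\alpha'}$ and $F_{\alpha'}(\Z,a^2\gamma')<R$. By (i), $F_{\alpha'}(\Lambda,\gamma')=o(n)$. Lemma \ref{lem:criterion}(b) now gives $F_\alpha(\Lambda,\gamma)\leq F_{\alpha'}(\Lambda,\gamma)=e^{-\Omega(n)}$. The arguments for the duals are identical.

\subsection{Strong converses}

Part (iii) uses only the bounds
\[
[\Lambda:\Lambda\cap W]\leq e^{nR},\qquad[W:\Lambda\cap W]\leq e^{nR'}.
\]
These hold for the duals with the rates exchanged, because $\Lambda^*+W^*\subset M^*$. The hypotheses in (iii) are strict inequalities, and both quantities in its conclusions are monotone in $\sigma$. So we may replace $\sigma_n$ by a fixed $\sigma$ near $\gamma^{-1/2}$.

Suppose $R<R_1<F_1(\Z,a^2/\sigma^2)$, and let
\[
\mathcal T=\{x:V(W)f_{\sigma,W}(x)\geq e^{nR_1}\}.
\]
By the law of large numbers, $\mathbb P\{\N\in\mathcal T\}\to1$. The set $\mathcal T$ is $W$-periodic and occupies a fraction at most $e^{-nR_1}$ of space. The $\Lambda$-periodic set $\mathcal T+\Lambda$ is a union of at most $e^{nR}$ translates of $\mathcal T$, so it occupies a vanishing fraction. Thus $\epsilon^1_\Lambda(\sigma)\to2$.

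Suppose $R'<R_1<E_1(\Z,a^2/\sigma^2)$, and let
\[
\mathcal T=\{x:f_\sigma(x)\leq e^{-nR_1}f_{\sigma,W}(x)\}.
\]
Again $\mathbb P\{\N\in\mathcal T\}\to1$. The function $f_{\sigma,W}$ is a sum of at most $e^{nR'}$ translates of $f_{\sigma,\Lambda\cap W}\leq f_{\sigma,\Lambda}$, and each has integral at most $1$ over $\mathcal V(\Lambda)$. Therefore
\[
\mathbb P\{\N\in\mathcal T\cap\mathcal V(\Lambda)\}\leq e^{n(R'-R_1)}\to0,
\]
and the decoding error probability tends to $1$. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:Z}}\label{app:Z}

At VNR $1/x$, equation (\ref{eq:fourier}) gives $f_{\sigma,\Z}=1+u$ with $u(y)=2\sum_{k\geq1}e^{-2\pi^2k^2x}\cos2\pi ky$. This function has mean zero and tends to zero uniformly. Taylor expansion gives
\[
F_\alpha(\Z,1/x)\sim\frac\alpha2\int_0^1u^2\sim\alpha e^{-4\pi^2x}.
\]

At VNR $x$, put $\phi_k(y)=f_\sigma(y-k)$ and $f=\sum_k\phi_k$. On $[0,1/2]$ we have $\phi_1\leq\phi_0$, and $\phi_{-k}\leq\phi_k\leq e^{-(k-1)x}\phi_1$ for $k\geq1$. So $f\leq\phi_0+3\phi_1$ there when $x$ is large. For $\alpha>1$,
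\[
e^{(\alpha-1)E_\alpha(\Z,x)}-1=\frac{2\int_0^{1/2}\big(f^\alpha-\sum_k\phi_k^\alpha\big)}{\int_\R f_\sigma^\alpha}.
\]
With $t=\phi_1/\phi_0\in(0,1]$, the integrand in the numerator lies between $\phi_0^\alpha((1+t)^\alpha-1-t^\alpha)$ and $\phi_0^\alpha((1+3t)^\alpha-1)$. Both are within positive constant factors of $t\phi_0^\alpha=\phi_0^{\alpha-1}\phi_1$. By Laplace's method, $E_\alpha(\Z,x)=e^{-bx+o(x)}$, where
\[
b=\min_{0\leq y\leq1/2}\frac{(\alpha-1)y^2+(1-y)^2}2.
\]
The minimum is attained at $y=\min\{1/2,1/\alpha\}$. It equals $\alpha/8$ for $\alpha\leq2$ and $(\alpha-1)/(2\alpha)$ for $\alpha\geq2$, that is, $4\pi^2/c_\alpha$. Finally, for $\alpha=1$,
\[
E_1(\Z,x)=\int_0^1\sum_k\phi_k\log\frac f{\phi_k}\geq(\log2)\int_0^{1/2}\phi_1,
\]
and the right side is $e^{-x/8+o(x)}$. \hfill\IEEEQED

\end{document}
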